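\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm,algpseudocode}

\newtheorem{assum}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Hh}{\mathbb{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Li}{Li}
\DeclareMathOperator{\view}{view}

\begin{document}
\title{\textbf{AOA-based Localization without Data Association: A Sharp Sensor Threshold for Wide-Area Planar Poisson Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many angle of arrival (AOA) sensors are needed to localize many sources when the bearings are unlabelled. Sources and sensors form independent planar Poisson processes. On average, each sensor has $k$ sources within its unit range, and each source has $n$ sensors within range. The bearing errors are Gaussian and of order $1/k$. Missed detections and clutter are allowed, and all noise statistics are known. We let $k\to\infty$, while the width of the field tends to infinity more slowly than any power of $k$. We prove a sharp threshold at $n=(\log k)/\cI$, where $\cI$ is the mutual information per source carried by one sensor. Above the threshold, a polynomial-time two-step estimator finds all but a vanishing fraction of the sources to within $o(1/k)$. Below it, no list of at most twice the expected number of sources locates a positive fraction of them even to within $k^{-1/2-\epsilon}$, although blind guessing achieves $O(k^{-1/2})$. No deployment chosen independently of the sources has a lower threshold for localization at the noise scale. Finally, for range-independent sensors, we compute the asymptotics of $\cI$ as the bearings become crowded.
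\end{abstract}

\section{Introduction}
Passive sensor networks locate transmitters by intersecting the rays along which their signals arrive. For a single source, Hu, Zeng, Xue, Fang and Mu \cite{Hu2025} answered two basic questions. They gave conditions on the deployment under which the source is asymptotically localizable, and they constructed a fast estimator that is asymptotically as accurate as maximum likelihood. A large network, however, hears many sources at once, and a bearing does not say which source produced it. Rays of different sources then meet at false locations, called ghosts. This paper addresses both questions in that setting.

Earlier work on unlabelled measurements follows three lines. The algorithmic line treats data association as a multidimensional assignment problem, which is NP-hard in general. Pattipati \textit{et al.} \cite{Pattipati1992} use Lagrangian relaxation, and Meyer \textit{et al.} \cite{Meyer2018} use message passing. The geometric line assumes exact bearings. Bishop and Pathirana \cite{Bishop2007} bound the number of measurements that eliminate all ghosts, while Andrijich and Caccetta \cite{Andrijich2003} and Newcombe and Drake \cite{Newcombe2026} bound and determine the worst-case number of ghosts for three sensors. The statistical line asks when the correspondences themselves can be recovered. Kunisky and Niles-Weed \cite{Kunisky2022} treat two views, and Wang and Hu \cite{Wang2026} find a sharp threshold for several views.

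These results do not give the number of sensors needed when the noise is comparable to the spacing of the bearings. In that regime, the association remains ambiguous even if all source positions are known. Sharp thresholds are available for related sparse recovery problems with random test designs \cite{Scarlett2017,Reeves2019,Coja2021}. Their proofs do not apply here, because a sensor probes a whole pencil of rays and its position supplies only two random parameters. For the comparably structured Kautz--Singleton design, Inan \textit{et al.} \cite{Inan2019} obtain optimality up to a constant factor.

We consider planar Poisson sources, sensors of finite range, Gaussian errors of order $1/k$ with known statistics, and a field whose width tends to infinity subpolynomially in $k$. For this model the paper makes three contributions:
\begin{enumerate}[(i)]
\item We determine the threshold for asymptotic localizability, including its constant. For Poisson sensors the transition is all-or-nothing, and no source-independent deployment has a lower threshold.
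\item We construct a polynomial-time estimator that succeeds at every fixed factor above the threshold.
\item For range-independent sensors, we evaluate the constant in the limit of crowded bearings.
\end{enumerate}

The estimator has two steps and never associates a bearing with a source. The first step collects the local maxima of a Hough vote \cite{Duda1972}. The second sweeps across the field and tests each maximum, using the sources already found to explain part of the data. Along any ray, the swept region is either the near part or the far part. The chain rule then shows that the test at the front of the sweep extracts all the information of a sensor. The main difficulty is to show that the mistakes of the sweep do not spread.

The sweep adapts two known ideas: decision feedback in stationary channels \cite{Guess2005} and spatial coupling \cite{Kudekar2011}. The closest precedent is the spatially coupled group testing scheme of Coja-Oghlan \textit{et al.} \cite{Coja2021}. There the coupling is designed, whereas here the finite sensing range provides it.

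Section \ref{sec2} presents the model, the threshold and the estimator. Section \ref{sec3} treats crowded bearings, and Section \ref{sec4} concludes. The proofs are in Appendices A and B.

\textbf{Notation:} Logarithms are natural. We write $I(\cdot;\cdot)$ for mutual information, $\Hh$ for entropy, and $B(x,r)$ for a closed disc. The direction from $s$ to $x$ is $\theta_s(x)$, and differences of angles are taken in $(-\pi,\pi]$. The positive constants $c,C$ do not depend on $k$, and bounds involving $k$ are asserted for large $k$. A source is \emph{planted} at $x$ if it is added to the Poisson process and observed like the others. We use the Mecke formula \cite{Last2017}, which expresses an expected sum over Poisson points as an integral over planted points, and standard properties of information measures \cite{Polyanskiy2025}.

\section{Wide-area scenario}\label{sec2}

\subsection{Problem formulation}
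The unit of length is the sensing range. The sensor positions are known, and the goal is to estimate the set $\cX$ of sources.

\begin{assum}\label{a1}
$\cX$ is a Poisson process of intensity $k/\pi$ on the field $\cP^o=[0,M]^2$. Its expected size is $K=kM^2/\pi$.
\end{assum}

\begin{assum}\label{a2}
A sensor $s$ detects a source $x$ at range $r=\|x-s\|\le1$ with probability $q(r)$, and then reports
\begin{equation}\label{meas}
a=\theta_s(x)+\sigma v(r)\varepsilon \pmod{2\pi},\qquad \varepsilon\sim\mathcal N(0,1).
\end{equation}
It also reports a Poisson number of uniform false bearings, with mean $\omega k$. All detections, errors and false bearings are independent. The sensor outputs the unordered set $\mathcal A_s$ of its reports. The functions $q:[0,1]\to(0,1]$ and $v:[0,1]\to(0,\infty)$ are continuous, and $\omega\ge0$.
\end{assum}

\begin{assum}\label{a3}
We have $k\to\infty$ and $\sigma=2\pi\lambda/k$, with $\lambda>0$, $q$, $v$ and $\omega$ fixed. Moreover, $M\to\infty$ and $M=k^{o(1)}$. All these parameters are known.
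\end{assum}

The load $\lambda$ is the mean number of sources in a sector of angle $\sigma$. It may be any positive constant.

\subsection{Asymptotic localizability}

\begin{defn}
An estimator maps the sensor positions and reports, possibly with independent randomization, to a list $\widehat\cX$ of at most $2K$ points. Its recall at accuracy $\Delta$ is
\[
\alpha(\Delta)=\frac1K\,\E\,\#\{x\in\cX:\ \operatorname{dist}(x,\widehat\cX)\le\Delta\}.
\]
The sources are asymptotically localizable if some estimator has $\alpha(\sigma)\to1$.
\end{defn}

A regular grid that ignores the data has recall one at an accuracy of order $k^{-1/2}$. Only smaller values of $\Delta$ are informative.

Let $I_k=I(\cX;\mathcal A_s)$ for a sensor with $B(s,1)\subset\cP^o$.

\begin{prop}\label{p1}
Under Assumptions \ref{a1}--\ref{a3}, the limit $\cI=\lim_{k\to\infty}I_k/k$ exists, and $0<\cI<\infty$.
\end{prop}

\begin{assum}\label{a4}
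The sensors form a Poisson process of intensity $n/\pi$ on $[-1,M+1]^2$, independent of $\cX$, where
\begin{equation}\label{n}
n=\beta\,\frac{\log k}{\cI}
\end{equation}
for a fixed $\beta>0$.
\end{assum}

The following theorem is our main result.

\begin{thm}\label{t1}
Under Assumptions \ref{a1}--\ref{a4}, we have:
\begin{enumerate}[(i)]
\item If $\beta>1$, the sources are asymptotically localizable.
\item If $\beta<1$, every estimator has $\alpha(k^{-1/2-\epsilon})\to0$ for every fixed $\epsilon>0$.
\end{enumerate}
\end{thm}

Planning the deployment cannot lower this threshold.

\begin{thm}\label{t2}
Let Assumptions \ref{a1}--\ref{a3} hold, and define $n$ by \eqref{n}. Consider any deployment that is independent of $\cX$ and has on average at most $nM^2/\pi$ sensors in $\cP^o$. Then every estimator has $\limsup\alpha(\sigma)\le\beta$.
\end{thm}

\subsection{Likelihood ratio at a single location}
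This subsection expresses $\cI$ through a test for a source at a given location $x$. For a sensor $s$ in range and a point set $\cZ$, define $\view_s(x;\cZ)=(\theta,r,\xi,\eta)$ by $\theta=\theta_s(x)$, $r=\|x-s\|$ and
\[
\xi=\Big\{\Big(\frac{\theta_s(y)-\theta}{\sigma},\|y-s\|\Big):y\in\cZ\cap B(s,1),\ y\neq x\Big\},\qquad
\eta=\Big\{\frac{a-\theta}{\sigma}:a\in\mathcal A_s\Big\}.
\]

We compare two laws for the view. Under $\Pp_0$, the angle $\theta$ is uniform, $r$ has density $2r$ on $[0,1]$, and $\xi$ is a Poisson process of intensity $2\lambda\rho\,du\,d\rho$ on $\mathbb R\times[0,1]$, all independent. Each $(u,\rho)\in\xi$ contributes the point $u+v(\rho)\varepsilon$ to $\eta$ with probability $q(\rho)$, and $\eta$ also contains Poisson clutter of rate $\omega\lambda$. Under $\Pp_1$, a further source at $(0,r)$ contributes to $\eta$ in the same way.

In these coordinates a sensor is exactly this model on a circle of length $L=2\pi/\sigma=k/\lambda$. Hence, for a uniformly placed sensor whose disc is filled by the source process, $\view_s(x;\cX)$ converges to $\Pp_0$ in total variation on bounded windows. It converges to $\Pp_1$ if a source is planted at $x$.

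\begin{defn}
A score is a function $f$ of the view with finitely many values. It depends only on which of finitely many intervals contain $\theta$ and $r$, and on the counts of $\eta$ and $\xi$ in finitely many bounded intervals and rectangles. It is causal with margin $r_0>0$ if:
\begin{enumerate}[(i)]
\item $f=0$ unless $|\cos\theta|\ge r_0$ and $r_0\le r\le1-r_0$;
\item the rectangles consulted at $(\theta,r)$ lie in $\mathbb R\times[r_0,r-r_0]$ if $\cos\theta>0$, and in $\mathbb R\times[r+r_0,1-r_0]$ if $\cos\theta<0$.
\end{enumerate}
\end{defn}

A point with coordinates $(u,\rho)$ and bounded $u$ has horizontal offset $(\rho-r)\cos\theta+O(\sigma)$ from $x$. A causal score therefore consults only points at least $r_0^2/2$ to the left of $x$. Such scores still capture all of $\cI$.

\begin{prop}\label{p2}
Under Assumptions \ref{a1}--\ref{a3},
\begin{equation}\label{var}
\cI=\sup_{f\ \mathrm{causal}}\big\{\E_1f-\E_0(e^f-1)\big\}.
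\end{equation}
\end{prop}

For a given finite quantization of the view, the best score is the logarithm of the ratio of the cell probabilities under $\Pp_1$ and $\Pp_0$, truncated if necessary. This is a finite table that does not depend on $k$ or $M$.

\subsection{Threshold-attaining two-step estimator}

\subsubsection{The framework of the two-step estimator}
The estimator first pads the field. It draws a Poisson process $\cX^{\rm pad}$ of intensity $k/\pi$ on $[-2,M+2]^2\setminus\cP^o$, simulates the reports of these artificial sources, and adds them to the data. Every sensor then has a full disc of sources. In this subsection, ``source'' includes the artificial ones. The estimator works on a square grid of spacing $\sigma/\log k$ in $\cP^o$, and uses the radius $R=\sigma\log^6k$.

\textbf{Step 1.} Find the local maxima of a vote count.

\textbf{Step 2.} Test these candidates from left to right with a causal score.

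\subsubsection{Initial candidates}
Let $V(x)$ be the number of sensors $s$ with $1/2\le\|x-s\|\le1$ that have a report within $\sigma$ of $\theta_s(x)$. Rank the grid points by $V$, breaking ties in a fixed order. A \emph{peak} is a grid point that outranks all others within distance $2R$.

\begin{lem}\label{l1}
Under Assumptions \ref{a1}--\ref{a4}, for each $\epsilon>0$ there is $c>0$ with the following property. Plant a source at any $y$ with $B(y,4R)\subset\cP^o$, and let $\bar y$ be a nearest grid point. With probability at least $1-k^{-c}$, every grid point $x$ with $\epsilon\sigma<\|x-y\|\le3R$ satisfies $V(\bar y)>V(x)+c\log k$.
\end{lem}

Thus nearly every source has a peak within $\epsilon\sigma$. It remains to reject the peaks that are ghosts.

\subsubsection{Ghost elimination}
For a causal score $f$, define
\begin{equation}\label{T}
T(x;\cZ)=\sum_{s\in B(x,1)}f\big(\view_s(x;\cZ)\big),
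\end{equation}
where the sum runs over sensors. We first analyze this statistic when $\cZ$ is the true set of sources, allowing for small position errors.

Call a view \emph{$\delta$-fragile} if $\theta$, $r$, or a point of $\xi$ or $\eta$ is within $\delta$, in the maximum norm, of the boundary of a corresponding interval or rectangle of $f$. Put $f^\pm=f\pm2\|f\|_\infty\mathbf 1\{\delta\text{-fragile}\}$. Let $T^\pm(x)$ be \eqref{T} with $f^\pm$ in place of $f$ and with $\cZ=\cX\cup\cX^{\rm pad}$.

\begin{lem}\label{l2}
Let Assumptions \ref{a1}--\ref{a4} hold and $0<b<\min(\beta,2)$. There are a causal score $f$, a threshold $\tau=t\log k$ with $t$ constant, and $\delta,c>0$ such that, for all $x\in\cP^o$:
\begin{enumerate}[(i)]
\item $\Pp\big(T^+(x)\ge\tau-c\log k\text{ and }B(x,R)\text{ contains no source}\big)\le k^{-b}$. This remains true if one source is planted outside $B(x,R)$.
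\item If a source is planted at $x$, then $\Pp\big(T^-(x)\le\tau+c\log k\big)\le k^{-c}$.
\end{enumerate}
\end{lem}

Algorithm \ref{alg} replaces the true sources by those found so far.

\begin{algorithm}
\caption{The two-step estimator for unlabelled AOA measurements}\label{alg}
\begin{algorithmic}[1]
\Require Sensor positions, reports, and $f,\tau$ from Lemma \ref{l2} for some $b\in(1,\min(\beta,2))$.
\State Draw $\cX^{\rm pad}$, add its simulated reports to the data, and set $\widehat\cX=\emptyset$;
\State Compute $V$ on the grid and find its peaks;
\For{each peak $x$, in increasing order of its first coordinate}
\State Add $x$ to $\widehat\cX$ if $T(x;\widehat\cX\cup\cX^{\rm pad})\ge\tau$;
\EndFor
\Ensure The list $\widehat\cX$, truncated to at most $2K$ points.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{t3}
Let Assumptions \ref{a1}--\ref{a4} hold with $\beta>1$. For every $\epsilon>0$ there is $c>0$ such that the following holds with probability tending to one. After at most $k^{1-c}$ points are removed from each of $\cX$ and the output of Algorithm \ref{alg}, the remaining points can be matched one-to-one at distances at most $\epsilon\sigma$.
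\end{thm}

The algorithm does not depend on $\epsilon$, so all but a vanishing fraction of its errors are $o(\sigma)$.

The grid has $O(M^2k^2\log^2k)$ points. With probability tending to one, each has at most $\log^2k$ sensors in range, and each sensor has $O(k)$ reports. Every count needed by $V$ or $f$ is a query to a balanced search tree. The cost is therefore $M^2k^2\log^{O(1)}k$ arithmetic operations, or $k\log^{O(1)}k$ per source. The constant depends on the size of the table $f$, for which we give no bound.

\section{Crowded scenario}\label{sec3}
We now let the load grow, so that each report could belong to many sources. The limit $k\to\infty$ that defines $\cI$ is taken first. Write $\Li_{3/2}(z)=\sum_{i\ge1}z^i/i^{3/2}$.

\begin{thm}\label{t4}
Let $q$ be constant, $v\equiv1$ and $z=q^2/(q+\omega)$. Then
\[
\lim_{\lambda\to\infty}\lambda\,\cI=\frac{\Li_{3/2}(z)}{4\sqrt\pi}.
\]
\end{thm}

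The left side is the information in a sector of angle $\sigma$, which thus saturates as sources are added. Without missed detections or clutter we have $z=1$, and the threshold becomes
\[
\frac{\log k}{\cI}\sim\frac{2}{\sqrt\pi\,\zeta(3/2)}\,k\sigma\log k\approx0.432\,k\sigma\log k\qquad(\lambda\to\infty).
\]

\section{Conclusion}\label{sec4}
For wide-area planar Poisson networks at a fixed load, we have found the number of sensors at which localization from unlabelled bearings becomes possible. A vote followed by one sweep attains this number in polynomial time. The results are asymptotic and concern all but a vanishing fraction of the sources. They do not cover three dimensions or networks in which every sensor hears every source, and we do not claim that the position errors attain the Cram\'er--Rao bound.

\section*{Appendix A: Proofs of results}
\renewcommand{\thesection}{A}
\setcounter{subsection}{0}
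\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\subsection{Proof of Propositions \ref{p1} and \ref{p2}}
Let $D_{\rm near}$ be the Kullback--Leibler divergence of $\Pp_1$ from $\Pp_0$ on the $\sigma$-field generated by $r$, $\eta$ and $\xi\cap\{\rho<r\}$. Define $D_{\rm far}$ in the same way with $\{\rho>r\}$. Let $D$ denote either one. We show that $I_k/k\to D$.

\emph{Variational form.} The near $\sigma$-field is generated, up to null sets, by the events $\{r\le t\}$, $\{\eta(J)=j\}$ and $\{r>t,\ \xi(Q)=j\}$. Here $J$ is a bounded interval and $Q\subset\mathbb R\times(0,t)$ is a compact rectangle. The far case is symmetric.

A divergence is the supremum of $\E_1f-\E_0(e^f-1)$ over the simple functions of a generating algebra. Each such function consults only rectangles at a positive distance from the ranges $0$, $r$ and $1$. Setting it to zero for $r\notin[r_0,1-r_0]$ changes the objective by $O(r_0)$. Now use a near function when $\cos\theta\ge r_0$, a far function when $\cos\theta\le-r_0$, and let $r_0\to0$. Conversely, for fixed $\theta$ a causal score is measurable for one of the two $\sigma$-fields. Hence the supremum in \eqref{var} equals $(D_{\rm near}+D_{\rm far})/2$.

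\emph{Lower bound.} Let $f$ be a near function as above, used for all $\theta$. Cut $B(s,1)$ into annuli of width less than $r_0$, ordered outwards. Apply Lemma \ref{b1} with $h(x)=\exp f(\view_s(x;\cX))$. The Mecke formula gives
\[
I_k\ge k\big(\E_1f-\E_0(e^f-1)-o(1)\big).
\]
For a far function, order the annuli inwards. Hence $\liminf I_k/k\ge D$.

\emph{Upper bound on an interval.} Let $\xi_\ell$ and $\eta_\ell$ be the parts of $\xi$ and $\eta$ with angular coordinate in $[0,\ell]$, under $\Pp_0$. We claim that
\begin{equation}\label{block}
I(\xi_\ell;\eta_\ell)\le\lambda\ell D.
\end{equation}
The left side is the supremum of $I(\xi_\ell;Z)$ over variables $Z$ of the following form: a finite-valued function of $\eta_\ell$, replaced by a uniform symbol with a small positive probability. Fix such a $Z$. All its conditional probabilities are bounded away from zero.

Split $\xi_\ell$ by range into $N$ rings $\xi^1,\dots,\xi^N$ of equal width, ordered outwards for $D_{\rm near}$ and inwards for $D_{\rm far}$. The term $I(\xi^j;Z\mid\xi^{<j})$ of the chain rule is the mean divergence of the law of $Z$ given $\xi^{\le j}$ from its law given $\xi^{<j}$. There are three cases.
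\begin{itemize}
\item If $\xi^j$ is empty, the two laws differ by $O(1/N)$, so the divergence is $O(N^{-2})$.
\item The ring has two or more points with probability $O(N^{-2})$.
\item If $\xi^j=\{(u,r)\}$, the first law is within $O(1/N)$ of the law of $Z$ given $\xi^{<j}$ with a source planted at $(u,r)$.
\end{itemize}
Consequently
\[
I(\xi^j;Z\mid\xi^{<j})=\int_{\text{ring }j}d_j(u,r)\,2\lambda r\,du\,dr+O(N^{-2}),
\]
where $d_j(u,r)$ is the divergence between the laws of $(\xi^{<j},Z)$ with and without the planted source. By translation invariance and data processing, $d_j(u,r)\le D(r)$, where $D(r)$ is the divergence that defines $D$, conditioned on $r$. Since $\int_0^1D(r)\,2r\,dr=D$, summing over $j$ and letting $N\to\infty$ proves \eqref{block}.

\emph{From the interval to the circle.} A sensor can be simulated by taking $\xi_L$, its reports and the clutter in $[0,L]$, and wrapping them around the circle. Let $\xi^{\rm out}$ be the points of $\xi_L$ whose reports leave $[0,L]$, and let $\eta^{\rm out}$ be those reports. Let $\xi^{\rm in}=\xi_L\setminus\xi^{\rm out}$, and let $\eta^{\rm in}$ consist of its reports and the clutter. The two pairs are independent, so
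\begin{align*}
I_k&\le I(\xi^{\rm out};\eta^{\rm out})+I(\xi^{\rm in};\eta^{\rm in})\\
&\le I(\xi^{\rm out};\eta^{\rm out})+I(\xi_L;\eta_L)+\Hh(\xi^{\rm in}\mid\xi_L)+\Hh(\eta^{\rm in}\mid\eta_L).
\end{align*}
Each entropy describes the deletion of a Poisson number of points, with mean $O(1)$, from a Poisson set of mean size $O(L)$. Both are therefore $O(\log L)$.

The first term is at most $\Hh(|\xi^{\rm out}|)$ plus $\E|\xi^{\rm out}|$ times the information in one escaping source--report pair. The pair has a bounded density, and its two angular coordinates have bounded mean distance from $\{0,L\}$. Thus its joint differential entropy is bounded below and its marginal ones are bounded above, so the first term is $O(1)$. With \eqref{block}, we obtain $I_k\le kD+O(\log k)$. Hence $I_k/k\to D_{\rm near}=D_{\rm far}$.

\emph{Finiteness and positivity.} Cut the circle into $O(k)$ arcs of length between $1$ and $2$. Reveal which reports are clutter, and the arc from which each other report originates. The preceding argument bounds the information of each arc by $O(1)$, so $I_k=O(k)$. Finally, $\eta\cap[-1,1]$ is less likely to be empty under $\Pp_1$ than under $\Pp_0$, so $D>0$. \qed

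\subsection{Proof of Lemma \ref{l1}}
Fix a grid point $x$ in the annulus. Outside an event of probability $k^{-1+o(1)}$, no other source is within $\sigma\log^{12}k$ of $y$, and no sensor is within $3R$ of the circles of radii $1/2$ and $1$ about $y$. Then $V(\bar y)-V(x)=\sum_sg_s$. Here $g_s$ is the difference of the two votes of $s$ if $1/2\le\|s-y\|\le1$, and is zero otherwise. By Lemma \ref{b2} with $p=7$, we may replace this sum by a compound Poisson sum $\sum_sg_s'$, with an error of an arbitrarily small multiple of $\log k$.

The reports not due to $y$ form a homogeneous Poisson process with a constant rate $\lambda_0$ per angle $\sigma$. Put $\Phi_r(u)=\Pp(|v(r)\varepsilon-u|\le1)$ and $u_x=(\theta_s(x)-\theta_s(y))/\sigma$. For a sensor at range $r\in[1/2,1]$,
\[
\E[g_s'\mid s]=e^{-2\lambda_0}q(r)\big(\Phi_r(u_{\bar y})-\Phi_r(u_x)\big)+o(1).
\]
The function $\Phi_r$ is even and strictly decreasing in $|u|$. We have $u_{\bar y}=O(1/\log k)$. Also $|u_x|\ge\epsilon|\sin\phi|/2$, where $\phi$ is the uniformly distributed angle between $x-y$ and $y-s$. Hence $\E\sum_sg'_s\ge cn$, uniformly in $x$.

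Since $|g'_s|\le1$, Bernstein's inequality shows that the sum exceeds $cn/2$ except with probability $e^{-c'n}$. This is a negative power of $k$. A union bound over the $\log^{O(1)}k$ choices of $x$ finishes the proof. \qed

\subsection{Proof of Lemma \ref{l2}}
Put $\gamma=\beta/\cI$, so that $n=\gamma\log k$. Under both $\Pp_0$ and $\Pp_1$, the probability of a $\delta$-fragile view tends to zero with $\delta$. By Proposition \ref{p2}, we can choose $f$, then $\delta<r_0/4$ and $\epsilon>0$, so that
\[
\gamma\big(\E_1f^--\E_0(e^{f^+}-1)\big)>b+6\epsilon.
\]
Set $t=\gamma\E_1f^--3\epsilon$. Apply Lemma \ref{b2} with $p=1$. When $B(x,R)$ contains no Poisson source, $T^\pm(x)$ is within $\epsilon\log k$ of a compound Poisson sum $U^\pm$, except with probability $k^{-3}$.

In case (i), $\log\E e^{U^+}=n(\E_0(e^{f^+}-1)+o(1))$. Markov's inequality gives
\[
\Pp\big(U^+\ge(t-2\epsilon)\log k\big)\le k^{-b-\epsilon+o(1)}.
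\]
In case (ii), $U^-$ has bounded terms and mean $(t+3\epsilon+o(1))\log k$. Bernstein's inequality gives $\Pp(U^-\le(t+2\epsilon)\log k)\le k^{-c'}$. Moreover, $B(x,R)$ contains another source with probability $k^{-1+o(1)}$. Both claims follow for a small enough $c\le\epsilon$. \qed

\subsection{Proof of Theorem \ref{t3}}
We may assume $\epsilon\le\delta r_0/10$. Take $c$ valid in both Lemmas \ref{l1} and \ref{l2}. We define an exceptional set that does not depend on the sweep, and show that it contains all mistakes.

\emph{Exceptional sets.} For $j=1,2,3$, put $m_j=(jc/3)\log k$. A source $y$ is \emph{$j$-good} if:
\begin{itemize}
\item $B(y,4R)$ lies in $\cP^o$ and contains no other source;
\item $V(\bar y)>V(x)+m_j$ for all grid points $x$ with $\epsilon\sigma<\|x-y\|\le3R$;
\item $T^-(y)>\tau+m_j$.
\end{itemize}
Let $\cE_j$ consist of:
\begin{itemize}
\item the sources within $R$ of $\cP^o$ that are not $j$-good, and all grid points within $R$ of them;
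\item the grid points $x$ with no source in $B(x,R)$ and $T^+(x)\ge\tau-m_j$.
\end{itemize}
There are $k^{2+o(1)}$ grid points. The two lemmas and the Mecke formula give
\[
\E|\cE_3|\le k^{o(1)}+k^{1-c+o(1)}+k^{2-b+o(1)}.
\]
Since $b>1$, there is $c_1>0$ such that $|\cE_3|\le k^{1-c_1}$ with probability tending to one.

For a $1$-good source $y$, let $\widehat y$ be the top-ranked grid point in $B(y,\epsilon\sigma)$. It outranks every other grid point in $B(y,3R)$. Hence it is a peak, and it is the only peak in $B(y,R)$.

\emph{Few sensors look through an exceptional point.} Say that a set \emph{blocks} a sensor $s\in B(x,1)$ at $x$ if it has a point at distance at least $r_0/2$ from $x$ and at most $C\sigma$ from the line $sx$. Choose $C$ so that this region contains every point that $f$ consults in a view from $s$ based in $B(x,\epsilon\sigma)$. A given point blocks $s$ only if $\theta_s(x)$ lies in a set of measure $O(\sigma)$.

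Fix an integer $m>3/c_1$ and a grid point $x$. Suppose that $|\cE_3|\le k^{1-c_1}$ and that $\cE_1$ blocks $m$ distinct sensors at $x$. Delete these sensors, and let $\cE_2'$ be the set $\cE_2$ computed from the remaining ones. The deletion changes all values of $V$ and $T^\pm$ by $O(m)=o(\log k)$. Therefore
\[
\cE_1\subset\cE_2'\subset\cE_3.
\]
Thus all $m$ sensors are blocked by a set of at most $k^{1-c_1}$ points that is determined without them.

Given the sources, the sensors and their reports form a marked Poisson process. By the multivariate Mecke formula, the expected number of $m$-tuples with the last property is at most
\[
\big(C'n\sigma k^{1-c_1}\big)^m=k^{-c_1m+o(1)}\le k^{-3}.
\]
Take a union bound over the grid. With probability tending to one, $|\cE_1|\le k^{1-c_1}$ and $\cE_1$ blocks fewer than $m$ sensors at every grid point. We work on this event.

\emph{Induction along the sweep.} We show that $\widehat y$ is accepted for every $1$-good $y$, and that every other accepted peak belongs to $\cE_1$. Assume this for the peaks before $x$. If $x=\widehat y$, put $x^*=y$. Otherwise we may assume $x\notin\cE_1$, and we put $x^*=x$. In the latter case $B(x,R)$ contains no source, so $T^+(x)<\tau-m_1$.

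Consider a sensor that is not blocked at $x$ and whose true view at $x^*$ is not fragile. We claim that its term in the algorithm equals $f$ of that true view. Both vanish if its range is below $r_0/2$. Otherwise, moving the base point and a consulted point by at most $\epsilon\sigma$ each changes the local coordinates by at most $6\epsilon/r_0<\delta$. In particular, the same rectangles are consulted and the report counts agree.

The counts in the rectangles also agree. A consulted point of $\widehat\cX\cup\cX^{\rm pad}$ is not in $\cE_1$. By induction, it is artificial or is the peak of a $1$-good source, and that source lies in the same rectangles because the view is not fragile. Conversely, a consulted source is artificial or $1$-good. In the second case its peak lies to the left of $x$, has been accepted, and lies in the same rectangles. This proves the claim.

The fragile views are accounted for by $f^\pm$, and fewer than $m$ sensors are blocked. Hence
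\[
T^-(x^*)-O(m)\le T(x;\widehat\cX\cup\cX^{\rm pad})\le T^+(x^*)+O(m).
\]
Since $m_1\to\infty$, the peak $x$ is accepted if $x=\widehat y$ and rejected otherwise. This closes the induction.

Match each $1$-good $y$ with $\widehat y$. All unmatched points lie in $\cE_1$. Since $|\cX|/K\to1$ in probability, the list is truncated only with vanishing probability. \qed

\subsection{Proof of Theorems \ref{t1} and \ref{t2}}
Theorem \ref{t1}(i) follows from Theorem \ref{t3}.

For the converses, let $\cX'=\cX\cap[2,M-2]^2$, so that $\E|\cX'|=(1-o(1))K$. Let $Y$ comprise the sensors, their reports, the estimator's randomness and $\cX\setminus\cX'$. Only sensors in $[1,M-1]^2$ observe $\cX'$, and their discs lie in the field. Given the sensor positions and $\cX$, their outputs are independent. Therefore, under the hypotheses of either theorem,
\begin{equation}\label{budget}
I(\cX';Y)\le\frac{nM^2}{\pi}I_k=(\beta+o(1))K\log k.
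\end{equation}

\emph{Theorem \ref{t2}.} Let $\mathcal L$ be the union of the discs of radius $\sigma$ about the points of $\widehat\cX$. Its area is $O(M^2/k)$. Lemma \ref{b1} with $h=1+k\mathbf 1_{\mathcal L}$ gives
\[
I(\cX';Y)\ge(\alpha(\sigma)-o(1))K\log k-O(K).
\]
Comparison with \eqref{budget} proves the theorem.

\emph{Theorem \ref{t1}(ii).} The idea is that the fine positions of the sources already use up the information in \eqref{budget}, so none remains for their coarse positions. Fix $0<a<\min(2\epsilon,1-\beta)$ and $0<b_0<b<\beta$. Take $f$ and $\tau$ from Lemma \ref{l2} for this $b$. Padding has no effect on views based in $[2,M-2]^2$.

Cut this square into equal square cells of area $(1+o(1))k^{-1-a}$. Call a cell \emph{thin} if the set $\{x:T(x;\cX)\ge\tau\}$ occupies at most a fraction $k^{-b_0}$ of it. Let $\mathcal B$ be the part of that set that lies in thin cells.

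A source planted at $y$ lies in $\mathcal B$ with probability $1-o(1)$, uniformly in $y$. Indeed, $T(y;\cX)\ge\tau$ with probability $1-o(1)$ by Lemma \ref{l2}(ii). With probability $1-O(k^{-a})$, no other source is within $R$ of its cell. The disc $B(y,R)$ occupies at most a fraction $k^{a-1+o(1)}=o(k^{-b_0})$ of the cell. By Lemma \ref{l2}(i), the points that pass the test and have no source within $R$ occupy an expected fraction at most $k^{-b}$. By Markov's inequality, the cell is thin with probability $1-o(1)$. The Mecke formula now gives $\E|\cX'\setminus\mathcal B|=o(K)$.

Let $\mathcal L$ now be the union of the cells within $k^{-1/2-\epsilon}$ of $\widehat\cX$. Each list point contributes at most nine cells, so $\mathcal L$ has area $O(M^2k^{-a})$. Put
\[
h=1+k^{b_0}\mathbf 1_{\mathcal B}\,(1+k^a\mathbf 1_{\mathcal L}).
\]
Because $f$ is causal, the values of $h$ on a column of cells depend only on $Y$ and on the sources in earlier columns. By thinness, $(k/\pi)\int(h-1)\,dx=O(K)$. Also $\log h\ge\mathbf 1_{\mathcal B}(b_0+a\mathbf 1_{\mathcal L})\log k$. Lemma \ref{b1} yields
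\[
I(\cX';Y)\ge\big(b_0+a\,\alpha(k^{-1/2-\epsilon})-o(1)\big)K\log k.
\]
By \eqref{budget}, $\limsup\alpha(k^{-1/2-\epsilon})\le(\beta-b_0)/a$. Letting $b_0\uparrow\beta$ with $a$ fixed finishes the proof. \qed

\subsection{Proof of Theorem \ref{t4}}
The ranges are now independent of the reports, so we omit them. Let $\varphi$ be the standard normal density. In this proof, constants do not depend on $\lambda$ or $\ell$. The claimed limit is
\[
G(z)=\sum_{i\ge1}\frac{z^i}{2i\sqrt{4\pi i}}.
\]

\emph{Lower bound.} Apply Lemma \ref{b3}(i) to $(\xi_\ell,\eta_\ell)$. Here $\Gamma\Gamma^*=zW_0$, where $W_0$ has the kernel $\int_0^\ell\varphi(a-u)\varphi(a-u')\,da$ on $[0,\ell]^2$ and has norm less than one. By \eqref{block},
\[
\liminf_{\lambda\to\infty}\lambda\cI\ge\sum_{i\ge1}\frac{z^i}{2i}\,\frac{\tr W_0^i}{\ell}.
\]
The trace is an integral over closed Gaussian walks of $2i$ steps in $[0,\ell]$, so $\tr W_0^i/\ell\to(4\pi i)^{-1/2}$ as $\ell\to\infty$. Fatou's lemma gives the lower bound $G(z)$.

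\emph{Upper bound.} Regard the clutter as the reports of fictitious sources that are always detected and have the same error law. Let $\chi$ equal $1$ on $[1,\ell]$, equal $1/2$ on the rest of $[0,\ell+1]$, and vanish elsewhere. Take $L=J\ell$ with $J$ an integer. The translates of $\chi$ by multiples of $\ell$ sum to one on the circle. Assign each source, real or fictitious, to one of $J$ blocks with these probabilities.

Up to translation, the real sources $\xi^j$ and the unwrapped reports $\eta^j$ of the blocks are i.i.d.\ pairs. For one block, $\Gamma\Gamma^*=zW$, where $W$ acts on $L^2(\chi\,du)$ with kernel
\[
W(u,u')=\int\frac{\varphi(a-u)\varphi(a-u')}{(\chi*\varphi)(a)}\,da.
\]
This is a symmetric, positive semidefinite Markov kernel. It is bounded, since $(\chi*\varphi)(a)\ge c\varphi(d)/(1+d)$ at distance $d\ge0$ from the block. Far from the ends of the block, it converges pointwise to the $\mathcal N(0,2)$ density at $u-u'$, and hence in $L^1$. It follows that
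\begin{equation}\label{trace}
\tr W^i\le C\ell,\qquad \lim_{\ell\to\infty}\tr W^i/\ell=(4\pi i)^{-1/2}.
\end{equation}
If $z<1$, use $\lambda\cI\le I(\xi^1;\eta^1)/\ell$. Lemma \ref{b3}(i), \eqref{trace} and dominated convergence give $\limsup\lambda\cI\le G(z)$.

If $z=1$, the counts $N_j=|\xi^j|=|\eta^j|$ need separate treatment. Let $\bar\xi$ be the union of the blocks on the circle. Then
\[
I_k\le I\big(\bar\xi;(\eta^j)_j\big)=J\,I(\xi^1;\eta^1)-I\big((\xi^j)_j;(\eta^j)_j\mid\bar\xi\big)\le J\,I(\xi^1;\eta^1)-\Hh\big((N_j)_j\mid\bar\xi\big).
\]
Given $\bar\xi$, the $J$ overlaps are split by independent binomial variables, each with mean entropy at least $\frac12\log\lambda-C$. One of these variables and the counts $N_j$ determine the others. The last entropy is thus at least $(J-1)(\frac12\log\lambda-C)$. Moreover, $\Hh(N_1)\le\frac12\log(\lambda\ell)+C$. Letting $J\to\infty$ gives
\[
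\lambda\cI\le\frac{I(\xi^1;\eta^1\mid N_1)+C\log\ell}{\ell}.
\]

Let $1=\kappa_0\ge\kappa_1\ge\cdots$ be the eigenvalues of $W$. Since $\chi*\varphi\le1$, we have $W(u,u')\ge c$ for $|u-u'|\le2$. On an interval of length $p\ge1$, chaining along subintervals of length at most one bounds $\int g^2\chi$ by $Cp^2\iint_{|u-u'|\le2}(g(u)-g(u'))^2$ whenever $\int g\chi=0$. Cutting the block into $j$ equal intervals and using the min--max principle gives
\[
1-\kappa_j\ge c(j/\ell)^2,\qquad 1\le j\le\ell.
\]
By Lemma \ref{b3}(ii), $I(\xi^1;\eta^1\mid N_1)\to-\frac12\sum_{j\ge1}\log(1-\kappa_j)$ as $\lambda\to\infty$. The terms with $j\le\epsilon\ell$ contribute $O(\ell\epsilon\log(1/\epsilon))$. The other eigenvalues are at most $1-c\epsilon^2$. Expanding the logarithm and using \eqref{trace}, they contribute at most $(G(1)+o(1))\ell$. Let $\ell\to\infty$ and then $\epsilon\to0$. \qed

\section*{Appendix B: Auxiliary results}
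\renewcommand{\thesection}{B}
\setcounter{lem}{0}
\renewcommand{\thelem}{B\arabic{lem}}

The first lemma is a standard change of measure.

\begin{lem}\label{b1}
Let $\cX$ be a Poisson process with finite intensity measure $\mu$ on a space cut into finitely many ordered pieces, and let $Y$ be any random element. Let $h(x)>0$ depend on $x$, on $Y$, and on the points of $\cX$ in the pieces before that of $x$. If $\log h$ is bounded, then
\[
I(\cX;Y)\ge\E\sum_{x\in\cX}\log h(x)-\E\int(h-1)\,d\mu.
\]
\end{lem}

\begin{proof}
Let $F=\sum_{x\in\cX}\log h(x)-\int(h-1)\,d\mu$. Under the product of the marginal laws, condition on $Y$ and integrate out the pieces from last to first. The Poisson Laplace functional shows that $e^F$ has mean one. The Donsker--Varadhan inequality gives the claim.
\end{proof}

The next lemma says that different sensors see nearly independent backgrounds at a given location.

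\begin{lem}\label{b2}
Consider the padded model under Assumptions \ref{a1}--\ref{a4}. Fix $p\ge1$ and $\epsilon>0$. For $x\in\cP^o$, put $w=\sigma\log^pk$ and $B=B(x,w\log^5k)$. One source may be planted, either at $x$ or outside $B$.

For each sensor $s\in B(x,1)$, let $g_s$ be a uniformly bounded function of $s$ and of the sources in range and the reports whose bearings are within $w$ of $\theta_s(x)$. Let $g'_s$ be the same function when each sensor observes its own independent copy of the source process, together with the planted source if that is at $x$. There is a coupling, with the same sensors, such that
\[
\Pp\Big(\Big|\sum_sg_s-\sum_sg_s'\Big|>\epsilon\log k\ \text{ and $B$ contains no Poisson source}\Big)\le k^{-3}.
\]
\end{lem}

\begin{proof}
Except with probability $O(k^{-4})$, at most $\log^2k$ sensors are in range of $x$. Call $s$ \emph{aligned} if the line $sx$ makes an angle less than $\log^{-4}k$ with the line of another sensor in range. Reveal the directions one at a time. Each falls this close to an earlier one with conditional probability at most $\log^{-2}k$. Hence $j$ such coincidences occur with probability at most $1/j!$. The sensors that cause no coincidence have separated directions, so there are at most three aligned sensors per coincidence. For any fixed $\epsilon'>0$, at most $\epsilon'\log k$ sensors are thus aligned, except with probability $O(k^{-4})$.

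Let $C_s$ be the sector of $B(s,1)$ with bearings within $2w$ of $\theta_s(x)$. It lies within $2w$ of the line $sx$. Two sectors of non-aligned sensors can therefore meet only within $2w/\sin(\frac12\log^{-4}k)$ of $x$, which is inside $B$. A source planted outside $B$ lies in at most one such sector, and we count that sensor as aligned.

For a non-aligned sensor, let its copy agree with the true process on $C_s\setminus B$, with the same detections and errors. Use the same clutter and the same report of a source planted at $x$. Generate everything else independently. The sets $C_s\setminus B$ are disjoint, so the copies are independent given the sensors.

The probability that some bearing error exceeds $w$ is at most $k^{O(1)}e^{-c\log^2k}$. Suppose that none does, and that $B$ contains no Poisson source. Then $g_s=g_s'$ for every non-aligned sensor whose copy has no Poisson point in $B$. Each copy has such a point with probability $k^{-1+o(1)}$, independently. Five or more copies do so with probability $O(k^{-4})$. Taking $\epsilon'$ small proves the lemma.
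\end{proof}

The last lemma concerns the broken sample problem. The second-moment computation and the Gaussian limit of the likelihood ratio in part (ii) are due to Bai and Hsing \cite{Bai2005} and Jiao, Wu and Xu \cite{Jiao2025}. We include a short proof of the form needed here.

\begin{lem}\label{b3}
Let $\nu$ be a measure on pairs whose marginals are at most the finite measures $\mu_1$ and $\mu_2$. Define $\Gamma:L^2(\mu_2)\to L^2(\mu_1)$ by $\langle g,\Gamma h\rangle=\int g(u)h(a)\,d\nu$. Suppose that $\Gamma$ is Hilbert--Schmidt, with squared singular values $\kappa_0\ge\kappa_1\ge\cdots$.
\begin{enumerate}[(i)]
\item Let $\xi,\eta$ be the coordinate sets of a Poisson process of intensity $\lambda\nu$, completed by independent Poisson points to intensities $\lambda\mu_1,\lambda\mu_2$. If $\kappa_0<1$, then $I(\xi;\eta)\to-\frac12\sum_{j\ge0}\log(1-\kappa_j)$ as $\lambda\to\infty$.
\item Let $\nu$ be a probability measure with marginals $\mu_1,\mu_2$, and let $\xi,\eta$ be the unordered coordinate sets of $N$ independent pairs. If $\kappa_1<1$, then $I(\xi;\eta)$ is bounded in $N$ and tends to $-\frac12\sum_{j\ge1}\log(1-\kappa_j)$.
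\end{enumerate}
\end{lem}

\begin{proof}
Let $j$ range as in the relevant sum, and take all norms under the product of the marginal laws. Consider independent standard Gaussian pairs with correlations $\sqrt{\kappa_j}$. Their mutual information is the claimed limit. Their likelihood ratio $\Lambda$ against the product law has $\|\Lambda\|_2^2=\prod_j(1-\kappa_j)^{-1}$.

The likelihood ratio $\Lambda'$ of $(\xi,\eta)$ has $L^2$ norm equal to the Hilbert--Schmidt norm of the conditional expectation from $L^2(\eta)$ to $L^2(\xi)$. In case (ii), this operator is the $N$-th symmetric tensor power of $\Gamma$. In case (i), the variables
\[
e_g=e^{-\sqrt\lambda\int g\,d\mu_1}\prod_{u\in\xi}\big(1+g(u)/\sqrt\lambda\big)
\]
span a dense subspace of $L^2(\xi)$, and likewise for $\eta$. They satisfy $\E e_ge_{g'}=e^{\langle g,g'\rangle}$ and $\E e_g(\xi)e_h(\eta)=e^{\langle g,\Gamma h\rangle}$. The operator is therefore the direct sum of all symmetric tensor powers of $\Gamma$. In both cases, its squared singular values are monomials in the $\kappa_j$, each occurring at most once. Hence $\|\Lambda'\|_2\le\|\Lambda\|_2$.

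Choose a finite partition of finitely many Gaussian coordinates into boxes, so that $\Lambda$ is within $\epsilon$ in $L^2$ of its conditional mean $\bar\Lambda$ on the boxes. Apply the same partition to the standardized sums of the singular functions over $\xi$ and $\eta$, and let $\bar\Lambda'$ be the corresponding conditional mean of $\Lambda'$. By the central limit theorem, the box probabilities converge under both the joint and the product laws. Thus $\bar\Lambda'\to\bar\Lambda$ in law, and
\[
\|\Lambda'-\bar\Lambda'\|_2^2=\|\Lambda'\|_2^2-\|\bar\Lambda'\|_2^2\le\epsilon^2+o(1).
\]
It follows that $\Lambda'\to\Lambda$ in law. The $L^2$ bound makes $\Lambda'\log\Lambda'$ uniformly integrable, and its mean is $I(\xi;\eta)$.
\end{proof}

\end{document}
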